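# When can a learned perturbation set be certified?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned perturbation set is the image of a latent ball under a conditional generator, and it is certified by adding Gaussian noise to the latent code. After an attack, however, the generator is conditioned on the attacked input, so the usual certificate need not hold. In this paper, we ask which generators make it true. Our main result is a rigidity theorem. Suppose the generator is continuous, fixes the input at the zero code, and gives each perturbation a unique latent norm. Then the certificate holds at all noise levels and decision thresholds exactly when the perturbation sets are Euclidean balls, with additive Gaussian noise, in some coordinate system. Rigidity fails if only the majority vote is protected: we construct a non-additive generator of hyperbolic balls that attains the full radius. Finally, if the radius may shrink by a factor $1+\delta$, then the balls of a complete metric can be certified with finitely many latent variables if and only if the metric is doubling. The latent dimension needed is quadratic in the doubling dimension in the worst case.

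## 1 Introduction

Wong and Kolter (2021) model real-world perturbations of an input $x$ by a set $\{g(u,x):\|u\|\le\epsilon\}$, where $g$ is a generator trained on perturbed pairs. One attraction of this framework is that $\ell_2$ defenses can be run in the latent space. Their Algorithm 2 takes a vote over samples $g(\eta,x)$ with $\eta\sim\mathcal N(0,\sigma^2I)$. When the winning class has probability at least $p$, it reports the radius $\sigma\Phi^{-1}(p)$ of Cohen et al. (2019). The level $\sigma$ is chosen after $g$ is trained, to suit the desired radius.

The standard argument shows that the vote over $g(u+\eta,x)$ has the same winner for every $u$ within this radius. But a deployed classifier receives only $y=g(u,x)$, and it votes over $g(\eta,y)$. The two votes can disagree well inside the radius, even for changes of brightness and contrast (Section 5). They are known to agree when perturbations compose by adding their codes. Since a generator is an arbitrary learned function, one might hope for many other solutions. This leads to the following question:

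<p align="center"><i>Which perturbation sets can a generator represent while keeping its certificate true?</i></p>

The answer depends on what the certificate is asked to protect. If it must protect every decision threshold, then a generator with unique latent norms can learn a coordinate system, but the geometry in those coordinates is forced to be Euclidean (Theorem 1). If it protects only the majority vote, curved perturbation sets become possible with no loss of radius (Theorem 2). If a small loss and redundant latent variables are allowed, the certifiable metrics are exactly the doubling ones (Theorem 3).

## 2 Background and related work

**Smoothing over transformations.** Fischer et al. (2020) prove the Gaussian certificate for transformations that compose additively, and explain why it does not transfer directly to other transformations. Li et al. (2021) give modified certificates for resolvable transformations, and Hao et al. (2022) treat non-resolvable ones with a surrogate network and extra noise. Peychev et al. (2022) use additive perturbations in the latent space of a bijective generative model. These works give sufficient conditions. To our knowledge, no converse was known.

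**Input-dependent noise.** Súkeník et al. (2022) show that the usual radius is unjustified when a Gaussian variance depends on the input, and they bound how fast the variance may change. Niazi et al. (2026) use a local covariance and hold it fixed at the clean input. We let the whole smoothing distribution move with the input and assume no parametric form for it.

**Privacy and geometry.** Our stronger notion of soundness is the Lipschitz property of Salman et al. (2019), or equivalently a metric form of Gaussian differential privacy (Dong et al., 2022). Jiang et al. (2023) and Chang et al. (2026) analyze particular private mechanisms on a given Riemannian manifold. Boedihardjo et al. (2024) relate the accuracy of metric privacy to packing numbers. Theorem 3 uses packing arguments of this kind (see also Hardt and Talwar, 2010), together with smoothed ball averages in the spirit of Lee and Naor (2005). What it adds is a single latent parameterization that serves all noise levels with nearly the Gaussian constant.

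The closest result to Theorem 1 is due to Carron and Tewodrose (2022): a complete metric measure space whose Dirichlet form has the Euclidean heat kernel is Euclidean. Here no metric, common measure or semigroup is given, and the structure has to be extracted from the certificate. Our proof does not use their theorem. It ends with the embedding theorem of Schoenberg (1938), which Feragen et al. (2015) also used to deduce flatness from positive definite Gaussian kernels.

## 3 Certificates for learned perturbation sets

Let $\mathcal X$ be a separable metric space of inputs. A generator is a Borel map $g:\mathbb R^k\times\mathcal X\to\mathcal X$, into which we absorb any shift and scaling by a prior network. Write

$$\mathcal S_\epsilon(x)=\{g(u,x):\|u\|\le\epsilon\},\qquad P_{x,\sigma}=\text{law of } g(\eta,x),\quad \eta\sim\mathcal N(0,\sigma^2I_k).$$

Unlabeled norms are Euclidean, and $\phi,\Phi$ are the standard normal density and distribution function. We identify a class with its Borel decision region $A$ and work with exact probabilities.

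### 3.1 Two measures of soundness

Both definitions allow the reported radius to be divided by a *discount* $L\ge1$. When no discount is mentioned, $L=1$. The first says that the winner of the vote keeps its majority inside the radius.

**Definition 1.** A generator is *majority-sound* at level $\sigma$ with discount $L$ if, for all $x$, $u$, $A$ and $y=g(u,x)$,

$$P_{x,\sigma}(A)>\Phi(L\|u\|/\sigma)\implies P_{y,\sigma}(A)>\tfrac12 .$$

Taking complements gives the equivalent form

$$P_{y,\sigma}(B)\ge\tfrac12\implies P_{x,\sigma}(B)\ge\Phi(-L\|u\|/\sigma).\tag{1}$$

The second definition is the inequality from which the radius is normally derived.

**Definition 2.** A generator is *fully sound* at level $\sigma$ with discount $L$ if, for all $x$, $u$, $A$ and $y=g(u,x)$,

$$P_{y,\sigma}(A)\ge\Phi\big(\Phi^{-1}(P_{x,\sigma}(A))-L\|u\|/\sigma\big).$$

Equivalently, the radius $\frac\sigma L(\Phi^{-1}(p)-\Phi^{-1}(\tau))$ is valid for every decision threshold $\tau\in(0,1)$. Majority soundness is the case $\tau=\frac12$. By the Neyman–Pearson lemma, $g(u,x)=x+u$ is fully sound at every level.

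## 4 Generators with sound certificates

We state the results here and prove them in Appendix A. The first two concern generators for which the size of a perturbation is well defined.

**Assumption 1.** For each $x$, the map $g(\cdot,x)$ is continuous, $g(0,x)=x$, and $g(u,x)=g(v,x)$ implies $\|u\|=\|v\|$.

The last condition holds whenever $g(\cdot,x)$ is injective. No differentiability or composition law is assumed. Let $M_x=g(\mathbb R^k,x)$. Define the *latent size* by $\rho(x,g(u,x))=\|u\|$, and set $\rho(x,w)=\infty$ for $w\notin M_x$.

### 4.1 Exact certificates

Our first theorem shows that additivity is necessary as well as sufficient, up to rearranging the codes within each latent sphere.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) $g$ is fully sound at all levels in some set $\Sigma$ with $\inf\Sigma=0$ and $\sup\Sigma=\infty$.*

*(b) $g$ is fully sound at every level.*

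*(c) The sets $M_x$ partition $\mathcal X$. Each is the image of a continuous injection $G:\mathbb R^k\to\mathcal X$ such that*

$$g(u,G(z))=G(z+R_z(u)),$$

*where every $R_z:\mathbb R^k\to\mathbb R^k$ preserves norms and Lebesgue measure.*

We call generators of form (c) *additive*, since the maps $R_z$ affect neither the perturbation sets nor the smoothing distributions. The theorem has consequences that can be tested without any classifier. For example, every perturbation must be undone by a code of the same norm, and every finite matrix of latent sizes within $M_x$ must be a Euclidean distance matrix.

One might expect majority soundness at all levels to force the same conclusion. Our second theorem shows that it does not.

**Theorem 2.** *Let $k\ge2$ and $\mathcal X=\mathbb R^{k-1}\times(0,\infty)$. There is a continuous generator, injective in $u$ and satisfying Assumption 1, that is majority-sound at every level but is not additive. Its set $\mathcal S_\epsilon(x)$ is the hyperbolic ball about $x$ of radius $\operatorname{arsinh}(\epsilon/x_k)$.*

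### 4.2 Discounted certificates

We now drop Assumption 1 and prescribe the threat model. Let $(\mathcal X,d)$ be complete and separable. A generator *realizes* $d$ if $\mathcal S_\epsilon(x)$ is the closed ball $B(x,\epsilon)$ for all $x$ and $\epsilon$. The *doubling dimension* is the least $D\in[1,\infty]$ such that every closed ball is covered by at most $2^D$ closed balls of half the radius.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold.*

*(a) If a generator realizes $d$ and is majority-sound with discount $L$ at every level, then $D\le CL^2k$.*

*(b) If $D<\infty$ and $0<\delta\le1$, then some generator with $k\le CD^2/\delta^3$ realizes $d$ and is majority-sound with discount $1+\delta$ at every level. It is also fully sound at every level with discount $2+2\delta$, and with discount $1+\delta$ if $d$ is geodesic.*

*(c) A generator that realizes the $\ell_1$ metric on $\mathbb R^n$ and is majority-sound with discount $L$ at even one level has $k\ge n^2/(640L^2)$.*

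*(d) For $n\ge2$, no generator that realizes the $\ell_\infty$ metric on $\mathbb R^n$ is majority-sound with $L=1$ at any level.*

Every norm on $\mathbb R^n$ has $D=\Theta(n)$. Thus (c) shows that the power $D^2$ in (b) is optimal, and (d) shows that $\delta$ cannot be zero.

## 5 Examples

We illustrate the results on idealized versions of the settings studied by Wong and Kolter.

**Lighting.** On non-constant images, let $g(u,x)=e^{u_1}(x+u_2\mathbf 1)$, which satisfies Assumption 1. Take $x$ with pixel mean $0$ and standard deviation $1$, and let

$$A=\{w:|\operatorname{mean}(w)|\le3\sigma\operatorname{std}(w)\}.$$

Then $P_{x,\sigma}(A)=2\Phi(3)-1$, so the reported radius is about $2.78\sigma$. This is $8.9$ at the level $\sigma=3.19$ that Wong and Kolter use for CIFAR10. Yet $y=e^{-2}x$ has latent size $2$, and $P_{y,\sigma}(A)=2\Phi(3e^{-2})-1\approx0.32$, so the vote flips. Two repairs are available. Additive noise in the coordinates $(\text{mean},\log\text{std})$ is fully sound. The generator of Theorem 2 in the coordinates $(\text{mean},\text{std})$ is majority-sound.

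**Norm balls.** By Theorem 3, exact $\ell_\infty$ balls on $\mathbb R^n$ are incompatible with the undiscounted certificate, whatever the latent dimension. Any fixed discount above $1$ is achievable with $O(n^2)$ latent variables.

**Spatial transformations.** Rotations, translations and scalings of the plane form a group of exponential volume growth, so its invariant Riemannian metrics are not doubling. No finite latent dimension or discount certifies their balls at all levels. A compact range of transformations is doubling, and there Theorem 3(b) applies.

## 6 Conclusion

We determined what it takes for latent smoothing to certify a learned perturbation set. Under Assumption 1, the full Gaussian guarantee at all noise levels characterizes additive generators. Protecting only the majority vote admits other geometries, and an arbitrarily small discount admits exactly the doubling metrics. Two problems remain open: classifying all undiscounted majority-sound generators, and making the construction of Theorem 3(b) continuous and efficient.

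## References

- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- M. Boedihardjo, T. Strohmer, R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.
- G. Carron, D. Tewodrose. A rigidity result for metric measure spaces with Euclidean heat kernel. *J. Éc. polytech. Math.*, 2022.
- X. Chang, Y. Jiang, C. Mostajeran, Q. Hu. Geometric Rényi differential privacy. arXiv:2604.20761, 2026.
- J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- A. Feragen, F. Lauze, S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. *CVPR*, 2015.
- M. Fischer, M. Baader, M. Vechev. Certified defense to image transformations via randomized smoothing. *NeurIPS*, 2020.
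- Z. Hao et al. GSmooth: certified robustness against semantic transformations via generalized randomized smoothing. *ICML*, 2022.
- S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.
- M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- Y. Jiang et al. Gaussian differential privacy on Riemannian manifolds. *NeurIPS*, 2023.
- O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
- J. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
- L. Li et al. TSS: transformation-specific smoothing for robustness certification. *CCS*, 2021.
- J. Luukkainen, E. Saksman. Every complete doubling metric space carries a doubling measure. *Proc. AMS*, 1998.
- D. Niazi, A. Anani, B. Schiele, J. Fischer. Randomized manifold smoothing for formal robustness to semantic perturbations. arXiv:2611.36126, 2026.
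- M. Peychev et al. Latent space smoothing for individually fair representations. *ECCV*, 2022.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
- I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS*, 1938.
- P. Súkeník, A. Kuvshinov, S. Günnemann. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.
- A. Vol'berg, S. Konyagin. On measures with the doubling condition. *Izv. Akad. Nauk SSSR*, 1987.
- E. Wong, J. Z. Kolter. Learning perturbation sets for robust machine learning. *ICLR*, 2021.

## A Theoretical results

Throughout, $\gamma_\sigma(r)=(2\pi\sigma^2)^{-k/2}e^{-r^2/2\sigma^2}$, and $\chi_k$ is the norm of a standard Gaussian vector in $\mathbb R^k$. We use the standard facts that $\lambda=(\log\Phi)'$ is positive, decreasing and $1$-Lipschitz, with $\frac34<\lambda(0)<1$.

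### A.1 Proof of Theorem 1

We need three lemmas, in which we assume Assumption 1 and condition (a). Write $P\approx_tQ$ if $Q(A)\ge\Phi(\Phi^{-1}(P(A))-t)$ for all $A$. Taking complements shows that this relation is symmetric. Also, $P\approx_sQ$ and $Q\approx_tQ'$ imply $P\approx_{s+t}Q'$. Condition (a) says that

$$P_{x,\sigma}\approx_{\rho(x,y)/\sigma}P_{y,\sigma}\qquad(y\in M_x,\ \sigma\in\Sigma).\tag{2}$$

The first lemma uses small noise levels to produce a metric.

**Lemma 1.** *The sets $M_x$ partition $\mathcal X$, and $\rho$ is a complete metric on each of them.*

*Proof.* We claim that if $P_{a,\sigma}\approx_{r/\sigma}P_{b,\sigma}$ for all $\sigma\in\Sigma$, then $\rho(a,b)\le r$. Otherwise $b\notin\mathcal S_s(a)$ for some $s>r$. The set $\mathcal S_s(a)$ is compact, so its complement $A$ is a neighborhood of $b=g(0,b)$. Hence $P_{b,\sigma}(A)\ge\frac12$ for small $\sigma$, and for small $\sigma\in\Sigma$,

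$$\Pr(\chi_k>s/\sigma)=P_{a,\sigma}(A)\ge\Phi(-r/\sigma).$$

Taking logarithms, multiplying by $2\sigma^2$ and letting $\sigma\to0$ gives $-s^2\ge-r^2$, a contradiction.

Applying the claim to (2) with $x,y$ exchanged shows that $\rho$ is symmetric. Applying it to two chained instances of (2) gives the triangle inequality. Also, $\rho(x,y)=0$ exactly when $y=x$. So $\rho$ is an extended metric, and the sets $M_x$ are its classes of points at finite distance.

A $\rho$-Cauchy sequence $(y_n)$ lies in some compact set $\mathcal S_r(x)$, so a subsequence converges in $\mathcal X$ to a point $y$. If $\rho(y_j,y_n)\le\epsilon$ for all large $n$, then $y$ lies in the closed set $\mathcal S_\epsilon(y_j)$. Hence $\rho(y_j,y)\to0$. ∎

Fix one class $M$. The second lemma uses large noise levels to produce a measure on it.

**Lemma 2.** *The image $m_x$ of Lebesgue measure under $g(\cdot,x)$ is the same measure $m$ for all $x\in M$.*

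*Proof.* By Assumption 1,

$$P_{x,\sigma}(dw)=\gamma_\sigma(\rho(x,w))\,m_x(dw).\tag{3}$$

Let $A\subseteq M$ be Borel and $\rho$-bounded. Then $m_x(A)<\infty$, and $P_{x,\sigma}(A)/\gamma_\sigma(0)\to m_x(A)$ as $\sigma\to\infty$. If $m_x(A)>0$, then $z_\sigma=\Phi^{-1}(P_{x,\sigma}(A))$ is $O(\sqrt{\log\sigma})$. Put $r=\rho(x,y)$. From (2) and $\lambda(z)\le1+|z|$,

$$\log\frac{P_{y,\sigma}(A)}{P_{x,\sigma}(A)}\ge-\frac r\sigma\Big(1+|z_\sigma|+\frac r\sigma\Big)\longrightarrow0$$

as $\sigma\to\infty$ in $\Sigma$. So $m_y(A)\ge m_x(A)$, which also holds trivially if $m_x(A)=0$. Exchange $x$ and $y$, and exhaust $M$ by bounded sets. ∎

Every $\rho$-ball therefore has the measure of a Euclidean ball in $\mathbb R^k$ of the same radius. It follows that

$$\text{a ball of radius } s \text{ holds at most } (1+2s/r)^k \text{ points at mutual distance}>r.\tag{4}$$

In particular, $(M,\rho)$ has a dense sequence $(a_i)$. Then $\rho(x,y)=\inf_i[\rho(a_i,x)+\rho(a_i,y)]$ is jointly Borel, so Tonelli's theorem applies below.

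The third lemma is the key step. Soundness bounds the overlap of two smoothing distributions from below, and the total overlap available leaves no slack.

**Lemma 3.** *For all $x,y\in M$ and $\sigma\in\Sigma$,*

$$K(x,y):=\int\sqrt{\gamma_\sigma(\rho(x,w))\,\gamma_\sigma(\rho(y,w))}\;m(dw)=e^{-\rho(x,y)^2/8\sigma^2}.$$

*Proof.* The lower bound is an instance of Blackwell's (1953) comparison of experiments, which we verify directly. Suppose $P\approx_tQ$, with densities $p,q$. For $c>0$,

$$\int\min(cp,q)=\inf_A\,[cP(A)+Q(A^c)]\ge\inf_z\,[c\Phi(z)+\Phi(-z-t)].$$

Half-lines give equality for the pair $\mathcal N(0,1)$, $\mathcal N(t,1)$. Since $\sqrt{pq}=\frac14\int_0^\infty\min(cp,q)\,c^{-3/2}dc$, the integral $\int\sqrt{pq}$ is at least its value $e^{-t^2/8}$ for that pair. By (2) and (3),

$$K(x,y)\ge e^{-\rho(x,y)^2/8\sigma^2}.\tag{5}$$

Now integrate (5) against $m(dy)$. By Lemma 2 and the symmetry of $\rho$, for every $w\in M$,

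$$\int\sqrt{\gamma_\sigma(\rho(y,w))}\,m(dy)=\int_{\mathbb R^k}\sqrt{\gamma_\sigma(\|u\|)}\,du=(8\pi\sigma^2)^{k/4}.$$

Using this twice, the left side of (5) integrates to $(8\pi\sigma^2)^{k/2}$. The right side integrates to $\int e^{-\|u\|^2/8\sigma^2}du$, which is also $(8\pi\sigma^2)^{k/2}$. So for each $x$, equality holds in (5) for $m$-almost every $y$.

Let $f_y=\sqrt{\gamma_\sigma(\rho(y,\cdot))}$, a unit vector in $L^2(m)$. By (5), $\|f_y-f_{y'}\|^2\le2-2e^{-\rho(y,y')^2/8\sigma^2}$. Thus $K(x,y)=\langle f_x,f_y\rangle$ is $\rho$-continuous in $y$. Every ball of positive radius has positive measure, so equality holds for all $y$. ∎

With these lemmas, we can identify the geometry of $M$.

*Proof of Theorem 1.* Under (c), $P_{G(z),\sigma}$ is the image of $\mathcal N(z,\sigma^2I)$ under $G$, and the code $u$ moves $z$ by exactly $\|u\|$. The Neyman–Pearson lemma then gives (b), and (b) implies (a). It remains to derive (c) from (a).

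*Embedding.* The kernel $K$ is an inner product. By Lemma 3, whenever $\sum_ic_i=0$ and $\sigma\in\Sigma$,

$$\sum_{i,j}c_ic_j\,8\sigma^2\big(1-e^{-\rho(x_i,x_j)^2/8\sigma^2}\big)\le0.$$

Letting $\sigma\to\infty$ gives $\sum_{i,j}c_ic_j\rho(x_i,x_j)^2\le0$. Schoenberg's theorem states that a metric with this property has an isometric embedding $\psi$ into a real Hilbert space. The image $E=\psi(M)$ is closed, by Lemma 1. Let $\nu$ be the image of $m$ under $\psi$.

*Convexity.* Let $c$ be the midpoint of $a,b\in E$. The parallelogram law gives

$$\sqrt{\gamma_\sigma(\|w-a\|)\gamma_\sigma(\|w-b\|)}=\gamma_\sigma(\|w-c\|)\,e^{-\|a-b\|^2/8\sigma^2}.$$

So Lemma 3 says that

$$\int\gamma_\sigma(\|w-c\|)\,\nu(dw)=1\qquad(\sigma\in\Sigma).\tag{6}$$

Suppose $c$ had distance $\beta>0$ from $E$. For $\sigma\le\beta/\sqrt k$, the integrand would decrease to $0$ on $E$ as $\sigma\downarrow0$, contradicting (6) by dominated convergence. Hence the closed set $E$ contains its midpoints and is convex.

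*Dimension.* An $n$-dimensional simplex contains at least a constant times $r^{-n}$ points at mutual distance greater than $r$. By (4), the affine hull of $E$ therefore has dimension $n\le k$. We identify it with $\mathbb R^n$, placing the origin at an interior point $\psi(o)$ of $E$.

Let $W\sim P_{o,\sigma}$ with $\sigma\in\Sigma$. For $c\in E$, equation (6) reads

$$\mathbb E\,e^{\langle c,\psi(W)\rangle/\sigma^2}=e^{\|c\|^2/2\sigma^2}.$$

This holds in a neighborhood of $0$, so $\psi(W)\sim\mathcal N(0,\sigma^2I_n)$. But $\|\psi(W)\|=\rho(o,W)$ has the law of $\sigma\chi_k$, so $n=k$. Comparing with (3) shows that $\nu$ is Lebesgue measure. Since $E$ is closed and carries $\nu$, we get $E=\mathbb R^k$.

*Normal form.* Put $G=\psi^{-1}$ and $R_z(u)=\psi(g(u,G(z)))-z$. The map $G$ sends the $\epsilon$-ball about $z$ onto $\mathcal S_\epsilon(G(z))$, which shrinks to $G(z)$ as $\epsilon\to0$, so $G$ is continuous. The map $R_z$ preserves norms because $\psi$ is an isometry. It preserves Lebesgue measure by Lemma 2 and the identification of $\nu$. ∎

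### A.2 Proof of Theorem 2

The idea is to let the center of a Euclidean ball drift as its radius grows. Define

$$F_\tau(x)=\big(x_1,\dots,x_{k-1},\sqrt{x_k^2+\tau}\,\big),\qquad\tau\ge0.$$

These maps are $1$-Lipschitz and satisfy $F_{\tau+\tau'}=F_\tau\circ F_{\tau'}$.

*Construction.* Write $u=r(\xi\sin\theta,\cos\theta)$, with $\xi$ a unit vector in $\mathbb R^{k-1}$ and $\theta\in[0,\pi]$. Let $\beta=r/\sqrt{x_k^2+r^2}<1$, and define $\alpha\in[0,\pi]$ by

$$\int_0^\alpha(1+\beta\cos t)\sin^{k-2}t\,dt=\int_0^\theta\sin^{k-2}t\,dt.\tag{7}$$

For $k=2$, this is Kepler's equation $\alpha+\beta\sin\alpha=\theta$. Both integrands are positive on $(0,\pi)$ and have the same total, so $\theta\mapsto\alpha$ is an increasing homeomorphism of $[0,\pi]$. Set

$$g(u,x)=F_{r^2}(x)+r(\xi\sin\alpha,\cos\alpha).$$

This map is continuous and $g(0,x)=x$. It sends the latent sphere of radius $r$ bijectively onto the Euclidean sphere of radius $r$ about $F_{r^2}(x)$. In the half-space model, that is the hyperbolic sphere about $x$ of radius $\operatorname{arsinh}(r/x_k)$. These spheres partition $\mathcal X$. So $g(\cdot,x)$ is a bijection onto $\mathcal X$, and $\mathcal S_r(x)$ is the Euclidean ball of radius $r$ about $F_{r^2}(x)$.

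The center moves vertically with speed $\beta$ as $r$ grows. Hence, for unit vectors $\Theta$, the map $(r,\Theta)\mapsto F_{r^2}(x)+r\Theta$ has Jacobian $r^{k-1}(1+\beta\Theta_k)$. Equation (7) cancels the last factor, so $g(\cdot,x)$ preserves Lebesgue measure. Thus $P_{x,\sigma}$ has density $p_x=\gamma_\sigma(\rho(x,\cdot))$.

*Majority soundness.* Let $r=\rho(x,y)>0$ and $c=e^{-r^2/2\sigma^2}$. Then

$$\min(p_x,cp_y)=\gamma_\sigma\Big(\max\big\{\rho(x,\cdot),\sqrt{r^2+\rho(y,\cdot)^2}\big\}\Big).$$

Integrating over level sets, with $t=\sqrt{s^2-r^2}$,

$$\int\min(p_x,cp_y)=\int_r^\infty-\gamma_\sigma'(s)\operatorname{vol}\big(\mathcal S_s(x)\cap\mathcal S_t(y)\big)\,ds.\tag{8}$$

The two sets are Euclidean balls of radii $s$ and $t$, and their centers satisfy

$$\|F_{s^2}(x)-F_{t^2}(y)\|=\|F_{t^2}(F_{r^2}(x))-F_{t^2}(y)\|\le\|F_{r^2}(x)-y\|=r.$$

Moving two balls closer cannot decrease the volume of their intersection. So (8) is at least its value for two Gaussians of covariance $\sigma^2I$ centered at $0$ and $(r,0,\dots,0)$. For these, the minimum is the first density on $\{w_1\ge r\}$ and $c$ times the second elsewhere, so the value is $\Phi(-r/\sigma)+c/2$. Therefore, for every $B$,

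$$P_{x,\sigma}(B)+cP_{y,\sigma}(B^c)\ge\Phi(-r/\sigma)+c/2,$$

which implies (1).

*Non-additivity.* For $x=(0,\dots,0,1)$ and $y=(0,\dots,0,2)$, we have $\rho(x,y)=\frac34$ and $\rho(y,x)=\frac32$. Additive generators have symmetric $\rho$. ∎

### A.3 Proof of Theorem 3

We first prove two lemmas for part (b). A complete metric space of doubling dimension $D<\infty$ carries a Borel measure $\mu$ with

$$0<\mu(B(x,2r))\le2^N\mu(B(x,r))<\infty\qquad(x\in\mathcal X,\ r>0)$$

for an integer $2\le N=O(D)$ (Vol'berg and Konyagin, 1987; Luukkainen and Saksman, 1998; see Har-Peled and Mendel, 2006, for the exponent). Put $q=8N$ and define the smoothed ball averages

$$Z_A(x,r)=\int_A(r-d(x,w))_+^N\,\mu(dw),\qquad Z=Z_{\mathcal X},\qquad\nu_{x,r}(A)=\frac{Z_A(x,r)}{Z(x,r)}.$$

Lemma 4 trades a move of the center for an increase of the radius.

**Lemma 4.** *If $\Delta=d(x,y)$ and $r>0$, then $r^q\nu_{y,r}(A)\le(r+\Delta)^q\nu_{x,r+\Delta}(A)$.*

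*Proof.* Let $Y=1-d(y,W)/r$, where $W$ is drawn from $\mu$ normalized on $B(y,r)$. Doubling gives $\Pr(Y\ge\frac12)\ge2^{-N}$, so $\mathbb EY^N\ge4^{-N}$. By Jensen's inequality,

$$r\,\partial_r\log Z(y,r)=N\frac{\mathbb EY^{N-1}}{\mathbb EY^N}\le N(\mathbb EY^N)^{-1/N}\le4N.$$

The triangle inequality gives $Z_A(y,r)\le Z_A(x,r+\Delta)$. Together with the derivative bound, it also gives

$$Z(x,r+\Delta)\le Z(y,r+2\Delta)\le(1+2\Delta/r)^{4N}Z(y,r)\le(1+\Delta/r)^qZ(y,r).$$

Combining the two estimates proves the lemma. ∎

Lemma 5 shows that the one-dimensional Gaussian certificate survives a small exponential tilt.

**Lemma 5.** *Let $0\le J(v)\le e^{\kappa v}$ with $0\le\kappa\le1$, and let $f(t)=\int J(v)\phi(v-t)\,dv$. If $f(0)=\Phi(z)$, $t\ge0$ and $z+(1+3\kappa)t\le0$, then $f(t)\le\Phi(z+(1+3\kappa)t)$.*

*Proof.* If $f(0)=0$, then $f\equiv0$. Otherwise, write

$$f(t)=e^{\kappa t+\kappa^2/2}\int J(v)e^{-\kappa v}\phi(v-t-\kappa)\,dv,$$

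and define $z'$ by $\Phi(z')=e^{-\kappa^2/2}\Phi(z)$. Since $J(v)e^{-\kappa v}\in[0,1]$, the Neyman–Pearson lemma gives $f(t)\le e^{\kappa t+\kappa^2/2}\Phi(z'+t)$.

As $z\le0$, we have $\kappa^2/2=\int_{z'}^z\lambda\ge\frac34(z-z')$, so $z-z'\le\kappa$. Because $\lambda$ is $1$-Lipschitz,

$$\log f(t)\le\kappa t+\log\Phi(z)+\int_0^t\lambda(z'+s)\,ds\le2\kappa t+\log\Phi(z+t).$$

Finally, $\lambda\ge\frac34$ on $(-\infty,0]$, so moving the argument of $\log\Phi$ from $z+t$ to $z+t+3\kappa t$ adds at least $2\kappa t$. ∎

*Proof of Theorem 3(b).* We draw the output from a ball average whose radius is nearly Gaussian. Set

$$a=\sqrt\delta,\qquad b=\sqrt{1+\delta},\qquad j=\lceil81q^2/\delta^3\rceil,\qquad k=j+q+1.$$

Let $T\sim\chi_j$ and $v\sim\mathcal N(0,1)$ be independent, and put $V=aT+v$ and $R=\sqrt{T^2+v^2}$. Reweight their joint law by $V_+^q/\mathbb EV_+^q$. The weight is homogeneous of degree $q$. So under the new law, polar coordinates show that $R\sim\chi_k$ and that $R$ is independent of $s=V/(bR)$. By Cauchy–Schwarz, $s\in(0,1]$.

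*The generator.* Let $Q_{x,r}$ be the average of $\nu_{x,rs}$ over this law of $s$. It is a Borel kernel supported in $B(x,r)$. A Borel kernel into a Polish space can be sampled by a Borel function of its parameter and a uniform variable (Kallenberg, 2002, Lemma 3.22). Using the direction $\theta$ of the code as the randomness, we obtain a Borel $g$ with $g(r\theta,x)\sim Q_{x,r}$ for uniform $\theta$. Set $g(0,x)=x$, and reset any output outside $B(x,r)$ to $x$.

To reach every point of the ball, fix a great circle of directions and a Borel surjection $\iota$ from it onto $\mathcal X$. On this null set, redefine $g(r\theta,x)$ to be $\iota(\theta)$ if $d(x,\iota(\theta))\le r$, and $x$ otherwise. Now $g$ realizes $d$. Neither change affects the smoothing distributions, which in terms of the original law of $(T,v)$ are

$$P_{x,\sigma}(A)=\frac{\mathbb E\big[V_+^q\,\nu_{x,\sigma V/b}(A)\big]}{\mathbb EV_+^q}.$$

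Here the integrand is $0$ when $V\le0$.

*Reduction to one dimension.* Fix $x,y,A,\sigma$, put $t=b\,d(x,y)/\sigma$, and define

$$J(v)=\frac{\mathbb E_T\big[(aT+v)_+^q\,\nu_{x,\sigma(aT+v)/b}(A)\big]}{\mathbb EV_+^q},\qquad H(v)=\mathbb E_T(aT+v)_+^q.$$

With $f$ as in Lemma 5, we have $P_{x,\sigma}(A)=f(0)$. Lemma 4 with $r=\sigma V/b$ gives $P_{y,\sigma}(A)\le f(t)$.

The function $H$ is convex, so $\mathbb EV_+^q\ge H(0)$. It is also log-concave by Prékopa's (1973) theorem, being proportional to a marginal of the log-concave function $(aT+v)_+^qT^{j-1}e^{-T^2/2}1_{T>0}$. Hence $J(v)\le H(v)/H(0)\le e^{\kappa v}$, where

$$\kappa=\frac{H'(0)}{H(0)}=\frac qa\,\mathbb E\frac1{\chi_{j+q}}\le\frac q{a\sqrt{j+q-2}}\le\frac\delta9.$$

*Soundness.* Note that $(1+3\kappa)b\le(1+\delta/3)(1+\delta/2)\le1+\delta$. Write $\zeta(x)=\Phi^{-1}(P_{x,\sigma}(A))$ and $\ell=(1+\delta)/\sigma$. Lemma 5 gives, for all $x,y$,

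$$\min\{\zeta(y),0\}\le\zeta(x)+\ell\,d(x,y).\tag{9}$$

The case $\zeta(y)\ge0$ is (1) with $L=1+\delta$.

Now apply (9) to both $A$ and $A^c$. If $\zeta$ is infinite somewhere, then it is constant. Otherwise, $\min(\zeta,0)$ and $\max(\zeta,0)$ are both $\ell$-Lipschitz, so $\zeta$ is $2\ell$-Lipschitz. If $d$ is geodesic and $\zeta(x),\zeta(y)$ have opposite signs, split a geodesic between $x$ and $y$ at a zero of $\zeta$. This improves the constant to $\ell$. These are the two claims of full soundness. ∎

*Proof of Theorem 3(a).* Take points $y_i\in B(x,r)$ at mutual distance greater than $r/2$, and let $\sigma=r/(6\sqrt k)$. The balls $B_i=B(y_i,r/4)$ are disjoint. By Markov's inequality, $P_{y_i,\sigma}(B_i)\ge1-\frac{16}{36}>\frac12$. So (1) gives $P_{x,\sigma}(B_i)\ge\Phi(-6L\sqrt k)$, and there are at most $1/\Phi(-6L\sqrt k)\le2^{CL^2k}$ such points. The balls of radius $r/2$ about a maximal family cover $B(x,r)$. ∎

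*Proof of Theorem 3(c).* We use the hypercube method of Assouad (1983). Let $t=\sigma/L$, and let $x,y\in\{0,t\}^n$ differ only in coordinate $i$, with $y_i=t$. Put $B=\{w:w_i\ge t/2\}$. By (1), either $P_{y,\sigma}(B^c)>\frac12$ or $P_{x,\sigma}(B)\ge\Phi(-1)$.

So if $X$ is a uniform vertex and $W\sim P_{X,\sigma}$, then $|W_i-X_i|\ge t/2$ with probability at least $\Phi(-1)/2$. Since $\|g(u,x)-x\|_1\le\|u\|$, summing over $i$ gives

$$\sigma\sqrt k\ge\mathbb E\|W-X\|_1\ge nt\,\Phi(-1)/4.$$

Hence $k\ge n^2/(640L^2)$. ∎

*Proof of Theorem 3(d).* Suppose such a generator exists. Fix $y$, $s\in\{\pm1\}^n$ and $\beta>0$, and let $B=\{w:\max_is_i(w_i-y_i)\ge\beta\}$. The point $x=y-ts$ is at distance $t$ from $y$ and at least $t+\beta$ from $B$. For large $t$,

$$P_{x,\sigma}(B)\le\Pr(\sigma\chi_k\ge t+\beta)<\Phi(-t/\sigma),$$

so (1) forces $P_{y,\sigma}(B)<\frac12$. Letting $\beta\to0$, every closed orthant with vertex $y$ has $P_{y,\sigma}$-mass at least $\frac12$.

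For $t>0$, the $2^n$ orthants pointing outward from the vertices $ts$ are disjoint. By (1), each has $P_{0,\sigma}$-mass at least $\Phi(-t/\sigma)$. Letting $t\to0$ gives $2^{n-1}\le1$, a contradiction. ∎

### A.4 Discussion of theoretical results

Soundness is a statement about all base classifiers. Our results show that the radius of latent smoothing needs a hypothesis on the generator. They do not show that any particular trained classifier can be attacked within its reported radius.

Theorem 1 does not hold for a single noise level. To see this, identify $\mathbb R^2$ with the open unit disk by the radial homeomorphism that sends $\mathcal N(0,I)$ to the uniform law. For $x$ in the disk, let $g(\cdot,x)$ rotate each circle about $x/2$ by an angle that decreases linearly from $\pi$ at radius $\|x\|/2$ to $0$ at radius $\frac12$, and is constant outside that range. This homeomorphism preserves area and sends $0$ to $x$. So Assumption 1 holds and $P_{x,1}$ does not depend on $x$. The generator is fully sound at level $1$, but it is not additive.

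The uniqueness of latent norms is also needed, since $g(u,x)=x+u$ on the circle $\mathbb R/2\pi\mathbb Z$ is fully sound and is not of form (c). The condition $g(0,x)=x$ is automatic whenever distinct inputs have distinct smoothing distributions, because full soundness at $u=0$ gives $P_{g(0,x),\sigma}=P_{x,\sigma}$.
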